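# Nesterov-Todd Flows Can Approximate Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear programming, the integral curves of the primal-dual affine-scaling direction are algebraic, and each converges to an optimal solution. We show that both properties fail for the Nesterov-Todd direction in semidefinite programming. Given a smooth vector field on a ball that points inward at the boundary, we construct a strictly feasible, strictly complementary problem whose Nesterov-Todd affine-scaling trajectories follow that field along the optimal set, up to a rescaling of space and time and an arbitrarily small error. The problem has blocks of order at most two, and the behavior occurs for an open set of starting points arbitrarily close to the central path. In particular, these trajectories need not converge and can be chaotic. With blocks of order at most three, the iterates of the full-step Nesterov-Todd method can likewise follow any such field, for every constant centering parameter in $[0.09,\,3-2\sqrt2)$. Finally, we give a problem in three variables on which no Nesterov-Todd field is the Newton field of a semialgebraic, or more generally o-minimally definable, local diffeomorphism.

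**Key words.** Nesterov-Todd direction, interior-point methods, semidefinite programming, second-order cone programming, off-central paths, target maps, realization of vector fields.

**AMS subject classification.** Primary: 90C51, 90C22. Secondary: 37N40, 34C45.

## 1 Introduction

The primal-dual theory of linear programming rests on the fact that a strictly feasible pair is determined by the products $x_is_i$. The standard search directions are Newton directions for these products. The affine-scaling direction shrinks all of them at the same rate, so its integral curves are weighted central paths, which converge to weighted analytic centers of the optimal faces (Megiddo [14]).

Hauser [8, 9] set out to carry this picture over to the Nesterov-Todd (NT) direction [17] by studying the flow it generates. For each fixed $\mu>0$ he showed that all trajectories tend to the corresponding point of the central path. By integrating along them he constructed a *target map* whose Newton field is the NT field. An algorithm, however, must drive $\mu$ to zero. This leaves two questions. Do the trajectories of the limiting field, with $\mu=0$, converge as weighted central paths do? And can a target map be given by a formula?

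Convergence is known for paths that are defined by algebraic equations. See Halická-de Klerk-Roos [7] for the central path. For weighted paths see Preiß-Stoer [19], Lu-Monteiro [13] and Chua [5] under strict complementarity, and Mohammad-Nezhad-Sampourmahani-Terlaky [15] without it. Integral curves of search directions were studied by Sim-Zhao [21] under the name *off-central paths*, and for the NT direction by Sim [20]. They are analytic curves whose accumulation points are optimal. To our knowledge it has not been decided whether they can have more than one accumulation point.

We answer both questions in the negative. The answer to the first is a consequence of a much stronger statement.

- Every smooth inward-pointing vector field on a ball is, up to rescaling and an arbitrarily small $\mathcal C^l$ error, the law of motion of a family of NT trajectories along the optimal set of some strictly complementary problem (Theorem 3.1). Blocks of order at most two suffice, so the problem is a second-order cone program. Convergence can fail on an open set of starting points arbitrarily close to the central path.
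- On suitable problems, the full-step NT method with a constant centering parameter $\sigma\in[0.09,3-2\sqrt2)$ approximately executes Euler's method for any such field, again from an open set of starting points (Theorem 3.2). This range contains the common choice $\sigma=0.1$.
- On a problem in three variables with a unique solution, no target map for an NT field is definable in an o-minimal structure (Theorem 6.1).

The problems in the first two results are built for the given field and have many optimal solutions. The motion is slow and of small amplitude, and the duality gap decreases geometrically throughout.

Irregular behavior has been found in other optimization methods. Castillo-Barnes [4] and Bruin-Fokkink-Gu-Roos [3] study chaos in affine-scaling algorithms for linear programming, where it is caused by long steps. Bolte-Pauwels [2] obtain non-convergent central paths and Newton flows from specially constructed convex functions. In Theorem 3.1 the barrier is the standard one and there is no step size. Our reduction to prescribing Taylor polynomials follows the method used by Poláčik [18] for parabolic equations; see Andrade-Frongillo-Piliouras [1] for a universality theorem in learning dynamics. The constructions exploit off-diagonal entries of order $\sqrt\mu$, whose effect on local convergence was pointed out by Kojima-Shida-Shindoh [12].

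Let $\mathbb S$ be the space of real symmetric block-diagonal matrices of order $n$ with given block sizes, and let $\langle X;S\rangle=\operatorname{tr}XS$. For a subspace $L\subseteq\mathbb S$ consider

$$\text{(P)}\quad\inf\{\langle X;S_0\rangle: X\in X_0+L,\ X\succeq0\},\qquad \text{(D)}\quad\inf\{\langle X_0;S\rangle: S\in S_0+L^\perp,\ S\succeq0\}.$$

Let $\mathcal F^\circ$ be the set of feasible pairs $z=(X,S)$ with $X,S\succ0$, and put $Z=L\times L^\perp$ and $\mu(z)=\langle X;S\rangle/n$. The problem is *strictly complementary* if some optimal pair has $X+S\succ0$.

The scaling point of $z$ is the matrix $W\succ0$ with $WSW=X$. The operator

$$M(z):Z\to\mathbb S,\qquad(\Delta X,\Delta S)\mapsto\Delta X+W\Delta S\,W$$

is an isomorphism, as one sees by pairing with $\Delta S$. For $\mu\ge0$ the NT field is $d^{(\mu)}(z)=M(z)^{-1}[\mu S^{-1}-X]$. We study the *NT flow* and the *NT iteration*

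$$\dot z=d^{(0)}(z),\tag{1.1}$$

$$z_{j+1}=z_j+d^{(\sigma\mu(z_j))}(z_j),\qquad 0<\sigma<1.\tag{1.2}$$

Throughout, $\mathbb B$ is the closed unit ball of $\mathbb R^m$, and

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad K=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

## 2 Prerequisite results and additional notation

The NT fields are analytic. They are equivariant under the congruences $(X,S)\mapsto(QXQ^T,Q^{-T}SQ^{-1})$ and under exchange of (P) and (D). The following facts are standard.

**Lemma 2.1.**

*i) In each block, the derivative of $\operatorname{tr}(XS)^j$ in the direction $(\Delta X,\Delta S)$ is $j\langle S(XS)^{j-1};\Delta X+W\Delta SW\rangle$.*

*ii) Along (1.1), the eigenvalues of each block of $e^tXS$ are constant.*

*iii) $\mu(z+d^{(\alpha)}(z))=\alpha$.*

*Proof.* After a congruence we have $W=I$ and $X=S$, and i) is immediate. Along (1.1) it gives $\frac{d}{dt}\operatorname{tr}(XS)^j=-j\operatorname{tr}(XS)^j$, which proves ii). Part iii) follows from the case $j=1$ and $\langle\Delta X;\Delta S\rangle=0$. □

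Let $E$ be a diagonal matrix with entries in $\{0,1\}$. Write each $A\in\mathbb S$ as $A^{[0]}+A^{[1]}+A^{[2]}$, where $A^{[0]}=(I-E)A(I-E)$ and $A^{[2]}=EAE$.

**Definition 2.2.** A problem is *graded* if $S_0=E$, $X_0=X_0^{[0]}$, and $L$ contains the three parts of each of its elements. For $\alpha\ge0$ we then put

$$\Lambda_\alpha(X,S)=\big(X^{[0]}+\sqrt\alpha X^{[1]}+\alpha X^{[2]},\ \alpha S^{[0]}+\sqrt\alpha S^{[1]}+S^{[2]}\big).$$

In all our examples, $E$ selects the last index of every block of order at least two. A graded problem is then specified by listing the blocks of $X$ as affine functions of free variables.

**Lemma 2.3.** *Consider a graded problem with $\mathcal F^\circ\neq\emptyset$.*

*i) For $\alpha>0$, the map $\Lambda_\alpha$ preserves $\mathcal F^\circ$, multiplies the eigenvalues of $XS$ by $\alpha$, and satisfies $d^{(\alpha\mu)}(\Lambda_\alpha z)=\Lambda_\alpha d^{(\mu)}(z)$.*

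*ii) For $z\in\mathcal F^\circ$, the pair $\Lambda_0z$ is optimal and strictly complementary.*

*iii) A curve $z(t)$ solves (1.1) if and only if $\Lambda_{e^t}z(t)$ is an integral curve of the field $g$ defined by*

$$M(z)g(z)=\tfrac12\big([E,W]SW-WS[E,W]\big).\tag{2.1}$$

*iv) Let $T(z)=\Lambda_{1/\sigma}(z+d^{(\sigma)}(z))$. Then $\mu\circ T=1$, and the iterates (1.2) are $z_j=\Lambda_{\sigma^j\mu_0}T^j(\Lambda_{1/\mu_0}z_0)$, where $\mu_0=\mu(z_0)$.*

*Proof.* Both affine spaces are invariant because $L$ and $L^\perp$ split into their three parts. With $D=I-E+\sqrt\alpha E$ we have $\Lambda_\alpha z=(DXD,\alpha D^{-1}SD^{-1})$, whose scaling point is $DWD/\sqrt\alpha$. This gives i). The pair $\Lambda_0z=(X^{[0]},S^{[2]})$ is feasible, with product zero and positive definite sum, which is ii).

By i), the rescaled curve in iii) follows the field

$$g(z)=d^{(0)}(z)+\big(\tfrac12(EX+XE),\ S-\tfrac12(ES+SE)\big).$$

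Apply $M(z)$ and substitute $X=WSW$ to obtain (2.1). Part iv) follows from i) and Lemma 2.1 iii). □

We call $g$ and $T$ the *renormalized* field and step. Since $\Lambda_\alpha$ does not change $X^{[0]}$, this part of $X$ moves in the same way in the original and the renormalized system.

We also need two results from the literature.

**Theorem 2.4 (Center manifolds; see [6]).** *Let $T$ be a $\mathcal C^k$ map, $1\le k<\infty$, defined near a fixed point in a finite-dimensional space and not necessarily invertible. There is a $\mathcal C^k$ submanifold through the fixed point that $T$ locally maps into itself, and whose tangent space there is the sum of the generalized eigenspaces of $T'$ for the eigenvalues of modulus one.*

**Theorem 2.5 (Uniform finiteness; see [22], Chapter 3).** *In a family of sets that is definable in an o-minimal structure over the real field, the number of connected components is bounded.*

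## 3 Realization of vector fields

Fix $m,l\ge1$ and $\epsilon>0$. Let $F$ be a $\mathcal C^\infty$ vector field on a neighborhood of $\mathbb B$ such that $F(u)\cdot u<0$ whenever $|u|=1$. A *realization* of $F$ consists of

- a strictly feasible, strictly complementary problem;
- an affine map $\pi$ with values in $\mathbb R^m$ that depends only on the primal variable;
- an embedding $\iota:\mathbb B\to\mathcal F^\circ$ with $\pi(\iota(u))=u$;
- a number $h\in(0,\epsilon)$ and a field $\tilde F$ with $\|\tilde F-F\|_{\mathcal C^l(\mathbb B)}<\epsilon$.

**Theorem 3.1.** *There is a realization of $F$ with blocks of order at most two and the following properties.*

*i) If $z(0)\in\iota(\mathbb B)$, then along (1.1) the point $u(t)=\pi(z(t))$ stays in $\mathbb B$ and satisfies $\dot u=h\tilde F(u)$ for all $t\ge0$.*

*ii) There is an open set $\mathcal U\subseteq\mathcal F^\circ$ containing $\iota(\operatorname{int}\mathbb B)$ such that every trajectory starting in $\mathcal U$ satisfies, for all $t\ge0$,*

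$$u(t)\in\mathbb B,\qquad|\dot u-hF(u)|<h\epsilon,\qquad\|X^{1/2}SX^{1/2}-\mu(z)I\|_F<\epsilon\mu(z).$$

For $0<\sigma<3-2\sqrt2$ put $\varrho_\sigma=(1+\sqrt\sigma)(1-2\sqrt\sigma-\sigma)^{1/2}$. This number is less than one, and it tends to zero as $\sigma\uparrow3-2\sqrt2$.

**Theorem 3.2.** *There is a fixed set $\Sigma\subset(0,0.09)$ of at most two numbers such that, for every $\sigma\in(0,3-2\sqrt2)\setminus\Sigma$, the field $F$ has a realization with blocks of order at most three and the following properties.*

*i) If $z_0\in\iota(\mathbb B)$, then all iterates (1.2) are strictly feasible, and the points $u_j=\pi(z_j)$ lie in $\mathbb B$ and satisfy $u_{j+1}=u_j+h\tilde F(u_j)$.*

*ii) If $\sigma\ge0.09$, there is an open set $\mathcal U\subseteq\mathcal F^\circ$ containing $\iota(\operatorname{int}\mathbb B)$ such that for $z_0\in\mathcal U$ all iterates are strictly feasible,*

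$$u_j\in\mathbb B,\qquad|u_{j+1}-u_j-hF(u_j)|<h\epsilon,$$

*and the eigenvalues of $X_jS_j/\mu(z_j)$ differ from $1$ by less than $\varrho_\sigma+\epsilon$.*

**Corollary 3.3.**

*i) There is a strictly feasible, strictly complementary problem with a nonempty open set of starting points from which the primal part of (1.1) does not converge. These trajectories can be kept in an arbitrarily narrow neighborhood of the central path.*

*ii) For each $\sigma\in[0.09,3-2\sqrt2)$ there is such a problem with a nonempty open set of starting points from which the primal iterates of (1.2) do not converge.*

*iii) Every compact hyperbolic set of a smooth flow in $\mathbb R^m$, for example a suspended horseshoe, occurs up to orbit equivalence in the motion $u(t)$ of NT trajectories of some such problem.*

*Proof.* For i) and ii) take $m=2$, $F(u)=(\frac14-|u|^2)u+Ju$ and $\epsilon\le1/50$. The quantity $|u|$ increases whenever it lies in $[\frac18,\frac14]$, and discrete steps are shorter than $\frac18$. Hence an orbit that starts in $\mathcal U$ with $|u|>\frac14$ keeps $|u|\ge\frac18$. A limit of $u$ would satisfy $|F(u)|\le\epsilon$, which is impossible because $|F(u)|\ge|u|$.

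For iii), scale the set into $\operatorname{int}\mathbb B$ and modify the field away from it so that it points inward. Then apply Theorem 3.1 i) and the persistence of hyperbolic sets, up to orbit equivalence, under $\mathcal C^1$-small perturbations ([11], Section 18.2). □

We reduce both theorems to one local problem. For $N\ge1$ let $\mathcal K=\{-N,\dots,N\}^m$. The elements of $\mathcal K$ sum to zero, and no nonzero polynomial of degree at most $N$ vanishes on $\mathcal K$.

**Problem 3.4.** Find graded problems depending on a small matrix $\Gamma\in\mathbb R^{m\times\mathcal K}$, together with local coordinates $(y,v)$ on $\mathcal F^\circ$. The coordinates should range over a fixed neighborhood of the origin and be of class $\mathcal C^{l+2}$ jointly with $\Gamma$, and $y\in\mathbb R^m$ should be an affine function of $X^{[0]}$. We require the following.

(a) The set $\{v=0\}$ is locally invariant. On it the renormalized dynamics is $\dot y=f(y,\Gamma)$, respectively $y\mapsto y+f(y,\Gamma)$, where $f\in\mathcal C^{l+2}$ and $f(y,0)=0$.

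(b) We have
$$\partial_\Gamma f(y,0)[\Gamma]=G(y)\,\Gamma\,\Phi(y),\qquad\Phi(y)=\big(\varphi(k\cdot y)\big)_{k\in\mathcal K},$$
where $G$ and $\varphi$ are analytic, the matrix $G(0)$ is invertible, and $\varphi^{(j)}(0)\ne0$ for $0\le j\le N$.

(c) As long as an orbit stays near the origin, $|v|$ is at most a constant times its initial value.

We call the point $(y,v,\Gamma)=0$ the *base point*.

**Lemma 3.5.** *Suppose that (a) and (b) can be satisfied for every $N$. Then part i) of the corresponding theorem holds. If (c) holds as well, then so does part ii), apart from the bound on $XS$. The renormalized orbits can be confined to any neighborhood of the base point.*

*Proof.* Decrease $\epsilon$ so that $F(u)\cdot u<-2\epsilon$ near $\partial\mathbb B$. Choose a polynomial field $P$ with $\|P-F\|_{\mathcal C^l(\mathbb B)}<\epsilon/3$, and let $N\ge1$ bound its degree.

We claim that the Taylor polynomials of degree $N$ of the functions $\varphi(k\cdot y)$, $k\in\mathcal K$, span all polynomials of degree at most $N$. If a linear functional $\chi$ annihilates them, then the polynomial

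$$k\mapsto\sum_{|\alpha|\le N}\frac{\varphi^{(|\alpha|)}(0)}{\alpha!}\,\chi(y^\alpha)\,k^\alpha$$

vanishes on $\mathcal K$. Hence $\chi=0$, which proves the claim. Since $G(0)$ is invertible, the linear map that sends $\Gamma$ to the Taylor polynomial of $G\Gamma\Phi$ is onto the polynomial fields of degree at most $N$.

For $0<\rho\le1$, the fields $\rho^NP(y/\rho)$ have bounded coefficients. They are therefore the Taylor polynomials of $G\Gamma_\rho\Phi$ for a bounded family $\Gamma_\rho$. By Taylor's theorem,

$$\rho^{-N}G(\rho u)\Gamma_\rho\Phi(\rho u)=P(u)+O(\rho)\quad\text{in }\mathcal C^l(\mathbb B).$$

Fix $\rho$ so small that the error is below $\epsilon/3$ and the ball $|y|\le2\rho$ lies in the chart. For $\delta>0$ put

$$\Gamma=\delta\Gamma_\rho,\qquad h=\delta\rho^{N-1},\qquad\pi=y/\rho,\qquad\tilde F(u)=\frac{f(\rho u,\Gamma)}{\rho h},$$

and let $\iota(u)$ be the point with coordinates $(\rho u,0)$. By (a) and (b), $\tilde F$ differs from $\rho^{-N}G(\rho u)\Gamma_\rho\Phi(\rho u)$ by $O(\delta)$ in $\mathcal C^l(\mathbb B)$. For small $\delta$ we obtain a realization, strict complementarity being Lemma 2.3 ii).

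A motion whose velocity is within $h\epsilon$ of $hF(u)$ cannot leave $\mathbb B$. For small $h$ the same is true of a sequence with such increments. Thus renormalized orbits that start in $\iota(\mathbb B)$ stay there forever. In the discrete case, $y\mapsto y+f(y,\Gamma)$ is $\mathcal C^1$-close to the identity on $|y|\le2\rho$. Hence $\iota(\mathbb B)$ lies in the image of $T$, where $\mu=1$. Part i) now follows from Lemma 2.3 iii), iv).

Off the set $\{v=0\}$, the velocity or increment of $y$ differs from $f(y,\Gamma)$ by $O(|v|)$. Let $\mathcal U_0=\{|y|<\rho,\ |v|<\delta'\}$, with $\delta'$ chosen small after $\delta$. By (c), the estimate for the motion of $u$ holds on orbits from $\mathcal U_0$ as long as $u\in\mathbb B$, and therefore forever. Take $\mathcal U=\mathcal U_0$ for the flow and $\mathcal U=\{z:\Lambda_{1/\mu(z)}z\in\mathcal U_0\}$ for the iteration. The last assertion holds because $\rho$, $\delta$ and $\delta'$ can be arbitrarily small. □

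## 4 Construction for the Nesterov-Todd flow

The idea is to impose the same $2\times2$ constraint twice. One copy is exactly centered. The other is off center but has $\det XS=1$. Such a pair produces a curve of equilibria of $g$, however its upper left entry is coupled to the rest of the problem. A small mismatch between the two copies then moves the point along this curve.

Let $\zeta(t)=\frac13\big(2-\sqrt{1+3t^2}\big)$. For $|t|<1$ this is the unique solution in $(0,1-|t|)$ of

$$\frac1\zeta=\frac1{1+t-\zeta}+\frac1{1-t-\zeta}.\tag{4.1}$$

Since $\zeta$ is analytic and not a polynomial, we can fix $t_0\in(0,1)$ with $\zeta^{(j)}(t_0)\ne0$ for $0\le j\le N$.

The variables of our problem are $y,x,a\in\mathbb R^m$ and $\zeta_k$ for $k\in\mathcal K$. Write

$$t_k=t_0+k\cdot y,\qquad\ell_i=\sum_k\Gamma_{ik}\zeta_k.$$

The blocks of order two are

$$X_i=\begin{pmatrix}1+y_i&x_i\\x_i&a_i\end{pmatrix},\qquad X_i'=\begin{pmatrix}1+y_i+\ell_i&x_i\\x_i&a_i\end{pmatrix}\qquad(1\le i\le m).$$

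The scalar blocks are two copies of $1-y_i$ for each $i$, and the three numbers $\zeta_k$, $1+t_k-\zeta_k$, $1-t_k-\zeta_k$ for each $k$. This problem is graded, and its feasible affine spaces depend analytically on $\Gamma$. The dual constraints that belong to $x_i$ and $a_i$ say that

$$S_i+S_i'=\operatorname{diag}(\beta_i,2)\quad\text{for some }\beta_i.\tag{4.2}$$

Fix $\lambda>1$ and put $\theta=2+\lambda+\lambda^{-1}>4$. Let $v$ consist of

$$X_bS_b-1\ \text{ for each scalar block }b,\qquad S_i'-(X_i')^{-1},\qquad\operatorname{tr}(X_iS_i)^j-\lambda^j-\lambda^{-j}\ \ (j=1,2).$$

Thus $v=0$ means that $X_iS_i$ has the eigenvalues $\lambda^{\pm1}$ and that $XS$ is the identity in all other blocks.

**Lemma 4.1.** *For $\Gamma=0$ there is an analytic map $y\mapsto z(y)\in\{v=0\}$, defined near $y=0$, such that $z(y)$ has the given $y$ and satisfies $x_i>0$ and $\zeta_k=\zeta(t_k)$.*

*Proof.* Let the dual scalar blocks be the reciprocals of the primal ones. The dual constraint of $\zeta_k$ is then (4.1), and we set $\zeta_k=\zeta(t_k)$. The dual constraint of $y_i$ is

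$$\beta_i=\frac2{1-y_i}-\sum_kk_i\Big(\frac1{1+t_k-\zeta_k}-\frac1{1-t_k-\zeta_k}\Big).$$

This defines $\beta_i(y)$, and $\beta_i(0)=2$.

Put $S_i'=X_i^{-1}$ and define $S_i$ by (4.2). Then $X_iS_i+I=X_i\operatorname{diag}(\beta_i,2)$. This matrix has the eigenvalues $1+\lambda^{\pm1}$ exactly when its trace and determinant both equal $\theta$, that is, when

$$(1+y_i)\beta_i+2a_i=\theta,\qquad 2\beta_i\big((1+y_i)a_i-x_i^2\big)=\theta.$$

At $y=0$ these equations give $x_i^2=\theta/4-1>0$, so they determine $a_i$ and $x_i>0$ analytically near $y=0$. The second equation shows that $X_i\succ0$. Then $S_i\succ0$, because $X_iS_i$ has positive eigenvalues. □

We take $z(0)$ as the base point. Let $W_i$ be the scaling point of $(X_i,S_i)$. Let $R_i\in\mathbb S$ be the symmetric part of $JS_iW_i$ in the block of $X_i$, and zero in all other blocks.

**Lemma 4.2.** *At every point of $\{v=0\}$ the derivative of $v$ is onto, and the vectors $M^{-1}R_1,\dots,M^{-1}R_m$ form a basis of its kernel. Moreover,*

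$$g=\sum_{i=1}^m\frac{x_ia_i\det W_i}{\sqrt\theta\,\det X_i\,\det X_i'}\;\ell_i\;M^{-1}R_i\qquad\text{on }\{v=0\}.\tag{4.3}$$

*Proof.* Consider the direction $M^{-1}A$, where $A\in\mathbb S$ has blocks $A_b,A_i',A_i$. The scaling point of a primed block is $X_i'$. By Lemma 2.1 i), the derivative of $v$ therefore consists of

$$S_bA_b,\qquad(X_i')^{-1}A_i'(X_i')^{-1},\qquad j\langle S_i(X_iS_i)^{j-1};A_i\rangle\ \ (j=1,2).$$

Since $\lambda\ne1$, the matrices $S_i$ and $S_iX_iS_i$ are linearly independent. Hence the derivative is onto and has a kernel of dimension $m$.

The matrix $S_iW_iS_i(X_iS_i)^{j-1}=(S_iW_i)^{2j-1}S_i$ is symmetric, so its product with $J$ has trace zero. Thus $M^{-1}R_i$ lies in the kernel. If $R_i$ were zero, then $JS_iW_i$ would be a multiple of $J$, and $X_iS_i=(W_iS_i)^2$ would be scalar, contrary to $\lambda\neq1$. So we have a basis.

The right-hand side of (2.1) vanishes in the scalar blocks. It also vanishes in the primed blocks, where $SW=I$. In the block of $X_i$ we have $[E,W_i]=(W_i)_{12}J$. Therefore

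$$g=\sum_i(W_i)_{12}\,M^{-1}R_i.$$

To compute $(W_i)_{12}$, consider $V=W_i^{1/2}S_iW_i^{1/2}=W_i^{-1/2}X_iW_i^{-1/2}$. Its eigenvalues are $\lambda^{\pm1/2}$, so $V+V^{-1}=\sqrt\theta\,I$. Equivalently,

$$S_i+X_i^{-1}=\sqrt\theta\,W_i^{-1}.$$

By (4.2), $(S_i)_{12}=-(S_i')_{12}=x_i/\det X_i'$. Comparing off-diagonal entries gives

$$\frac{\sqrt\theta\,(W_i)_{12}}{\det W_i}=\frac{x_i}{\det X_i}-\frac{x_i}{\det X_i'}=\frac{x_ia_i\ell_i}{\det X_i\,\det X_i'}.\qquad\square$$

*Proof of Theorem 3.1.* By Lemmas 4.1 and 4.2, the differential of $y$ is an isomorphism on the kernel of the differential of $v$ at the base point. Hence $(y,v)$ are analytic local coordinates for all small $\Gamma$.

By (4.3), the set $\{v=0\}$ is invariant, and on it $\dot y=G(y,\Gamma)\,\ell$ with an analytic invertible matrix $G(y,\Gamma)$. Moreover, $\zeta_k=\zeta(t_0+k\cdot y)+O(|\Gamma|)$ on this set. This proves (a) and (b) of Problem 3.4, with $\varphi(t)=\zeta(t_0+t)$.

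The field $g$ conserves the eigenvalues of every block of $XS$. Hence the first and third groups of components of $v$ are constant, and so is

$$\big\|(X_i')^{1/2}\big(S_i'-(X_i')^{-1}\big)(X_i')^{1/2}\big\|_F.$$

This proves (c).

At the base point, every eigenvalue of $XS$ is $1$ or $\lambda^{\pm1}$. After $N$ has been fixed, choose $\lambda$ so close to $1$ that the bound on $XS$ in part ii) holds at the base point, and hence near it. Lemma 3.5 completes the proof. □

## 5 Construction for the Nesterov-Todd iteration

Full steps do not conserve the eigenvalues of $XS/\mu$, so a different construction is needed. We use $3\times3$ blocks that have a circle of fixed points, and push them along these circles by coupling them weakly to $2\times2$ blocks.

Fix $\sigma\in(0,3-2\sqrt2)$. For any positive definite pair $z$, feasible or not, put

$$\mathcal D(z)=X^++WS^+W-X-\sigma S^{-1},\qquad(X^+,S^+)=\Lambda_\sigma z.$$

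For feasible $z$, the definition of $T$ gives

$$T(z)-z=-\Lambda_{1/\sigma}M(z)^{-1}\mathcal D(z).\tag{5.1}$$

Call a pair *stationary* if $\mathcal D=0$. This condition applies to each block separately and does not involve $L$. It is preserved by congruences that commute with $E$. In a block of order two it is also preserved by the *swap*, which exchanges $X$ with $S$ and the first index with the second.

**Lemma 5.1.** *For $\nu=1,2$, consider the graded problem with the single block*

$$X=\begin{pmatrix}I_\nu&x\\x^T&a\end{pmatrix},\qquad S=\begin{pmatrix}B&0\\0&1\end{pmatrix}.$$

*There are numbers $a_*,x_*>0$ and $b_*\in(0,1)$, depending on $\sigma$, and a fixed set $\Sigma\subset(0,0.09)$ of at most two numbers, such that the following hold.*

*i) For each unit vector $e\in\mathbb R^\nu$, the pair $z_*(e)$ given by $x=x_*e$, $a=a_*$, $B=I-(1-b_*)ee^T$ is positive definite and stationary. The eigenvalues of $XS$ are $1\pm\varrho_\sigma$ and, if $\nu=2$, also $1$.*

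*ii) For $\nu=1$ and $\sigma\notin\Sigma$, the derivative $T'(z_*)$ has no eigenvalue of modulus one. For $\sigma\ge0.09$ its spectral radius is less than one. For $\nu=2$ its eigenvalues are those for $\nu=1$, together with $0$, $1-(1+\sqrt\sigma)/\sqrt2$ and $1$.*

*iii) Let $\nu=2$. If symmetric matrices $\Delta X,\Delta S$ satisfy $\mathcal D'(z_*(e_1))[\Delta X,\Delta S]=0$ and $\Delta X_{12}=0$, then $\Delta S_{23}=0$.*

The proof is an explicit computation and is given in the appendix. From now on let $\sigma\notin\Sigma$.

Our problem has the variables $y\in\mathbb R^m$, $x_i\in\mathbb R^2$, $a_i$ and $a_k'$, for $1\le i\le m$ and $k\in\mathcal K$. It involves a small constant $\eta>0$. Its blocks are the scalars $1\pm y_i$ and

$$X_i=\begin{pmatrix}I+\eta y_iK&x_i\\x_i^T&a_i\end{pmatrix},\qquad X_k'=\begin{pmatrix}c_k&x_k'\\x_k'&a_k'\end{pmatrix},$$

where

$$c_k=1+\eta\,k\cdot y,\qquad x_k'=\sum_i\Gamma_{ik}\,e_2^Tx_i.$$

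The dual blocks are scalars $\omega_i^\pm$ and

$$S_i=\begin{pmatrix}B_i&s_i\\s_i^T&1\end{pmatrix},\qquad S_k'=\begin{pmatrix}b_k'&s_k'\\s_k'&1\end{pmatrix},\qquad s_i=-\Big(\sum_k\Gamma_{ik}s_k'\Big)e_2,$$

subject to

$$\omega_i^+-\omega_i^-+\eta\langle K;B_i\rangle+\eta\sum_kk_ib_k'=0\qquad(1\le i\le m).\tag{5.2}$$

We identify the feasible affine spaces for different $\Gamma$ by forgetting the entries $x_k'$ and $s_i$. Thus a feasible pair is $z+\mathbf p$, where $z$ is feasible for $\Gamma=0$ and $\mathbf p$ consists of the forgotten entries. Write $T_\Gamma$ for the renormalized step in this identification, and $Z$ for the direction space at $\Gamma=0$. By (5.1),

$$T_\Gamma(z)-z=\mathcal N(z,\Gamma)\,\mathcal D(z+\mathbf p)\tag{5.3}$$

with an analytic family of isomorphisms $\mathcal N:\mathbb S\to Z$.

**Lemma 5.2.** *For small $\eta>0$, the map $T_0$ has an analytic manifold of fixed points $z(y)$, parameterized by $y$ near $0$. The eigenvalue $1$ of $T_0'(z(y))$ is semisimple of multiplicity $m$. The other eigenvalues lie off the unit circle, and they lie inside it if $\sigma\ge0.09$.*

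*Proof.* For $y,\phi\in\mathbb R^m$ near zero, define a stationary pair $\hat z(y,\phi)$ as follows. Put $\omega_i^\pm=1/(1\pm y_i)$. Let $(X_i,S_i)$ be the image of $z_*(\cos\phi_i,\sin\phi_i)$ under the congruence $Q=(I+\eta y_iK)^{1/2}\oplus1$. Finally, put

$$X_k'=\begin{pmatrix}c_k&0\\0&b_*\end{pmatrix},\qquad S_k'=\begin{pmatrix}a_*/c_k&x_*/\sqrt{c_k}\\x_*/\sqrt{c_k}&1\end{pmatrix}.\tag{5.4}$$

This last pair arises from $z_*(1)$ by the swap and a diagonal congruence.

The pair $\hat z(y,\phi)$ satisfies all constraints for $\Gamma=0$ except possibly (5.2). Let $H(y,\phi)$ be the left-hand side of (5.2). At the origin,

$$H=0,\qquad\partial_yH=-2I+O(\eta),\qquad\partial_\phi H=-2\eta(1-b_*)I.\tag{5.5}$$

We can therefore solve $H=0$ for $\phi=\phi(y)$, and we set $z(y)=\hat z(y,\phi(y))$.

The pair $z(0)$ does not depend on $\eta$, and $T_0'(z(0))$ depends continuously on $\eta$. At $\eta=0$ the problem is a product of the problems of Lemma 5.1, up to the swap, and of $m$ linear programs with blocks $1\pm y_i$. In such a linear program $\omega_i^+=\omega_i^-=\omega$, and the renormalized step is

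$$(y_i,\omega)\mapsto\big((1-\sigma/\omega)y_i,\ 1\big),$$

with eigenvalues $1-\sigma$ and $0$ at the fixed point.

By Lemma 5.1 ii) and continuity, for small $\eta$ and $y$ all but $m$ eigenvalues have the asserted location. The tangent space of the manifold of fixed points supplies $m$ independent eigenvectors for the eigenvalue $1$. □

Fix such an $\eta$, small enough that $\partial_yH$ is invertible. Apply Theorem 2.4 to the map $(z,\Gamma)\mapsto(T_\Gamma(z),\Gamma)$ at $(z(0),0)$. By Lemma 5.2, $(y,\Gamma)$ are coordinates on the center manifold, which we take of class $\mathcal C^{l+2}$. Complete them by coordinates $v$ that vanish on it.

Invariance implies that one step sends $v$ to $A(y,v,\Gamma)v$, with a continuous matrix $A$. The eigenvalues of $A(0,0,0)$ are the eigenvalues of $T_0'(z(0))$ off the unit circle. Hence all nearby fixed points have $v=0$, which gives (a) of Problem 3.4. If $\sigma\ge0.09$, then $A$ is a contraction in a suitable norm near the origin, which gives (c).

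**Lemma 5.3.** *Condition (b) of Problem 3.4 holds with $\varphi(t)=(1+\eta t)^{-1/2}$.*

*Proof.* Write the center manifold as $z(y,\Gamma)$, so that

$$T_\Gamma(z(y,\Gamma))=z\big(y+f(y,\Gamma),\Gamma\big).$$

Differentiate at $\Gamma=0$ in a direction $\Gamma$. Using (5.3) and $\mathcal D(z(y))=0$, we obtain

$$z'(y)\,\partial_\Gamma f[\Gamma]=\mathcal N\mathcal D'\big[\partial_\Gamma z[\Gamma]+\mathbf p\big],$$

where everything is evaluated at $z(y)$.

The range of $T_0'-I$ is $\mathcal N\mathcal D'[Z]$. By Lemma 5.2 it is complementary to the range of $z'(y)$. Let $\Pi(y):Z\to\mathbb R^m$ vanish on the former and satisfy $\Pi(y)z'(y)=I$. Put $\mathcal G(y)=\Pi\mathcal N\mathcal D'$. This operator is analytic in $y$, and

$$\partial_\Gamma f[\Gamma]=\mathcal G(y)\mathbf p,\qquad\quad\mathcal G(y)\mathbf p=0\iff\mathcal D'[\mathbf p+\mathbf q]=0\ \text{ for some }\mathbf q\in Z.\tag{5.6}$$

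First we show that the entries $x_k'$ contribute nothing. Let $\mathbf p$ consist of these entries only. By Lemma 5.1 ii) and (5.1), transported to (5.4), the operator $\mathcal D'$ maps the variations of $(a_k',b_k',s_k')$ onto the symmetric $2\times2$ matrices. Hence some variation $\mathbf q_1$ of these variables has $\mathcal D'[\mathbf p+\mathbf q_1]=0$.

The only linearized constraint that $\mathbf q_1$ can violate is (5.2). The vectors $\partial_y\hat z[\Delta y]$ lie in the kernel of $\mathcal D'$ and satisfy all the other linearized constraints. Since $\partial_yH$ is invertible, we can choose $\Delta y$ so that $\mathbf q=\mathbf q_1+\partial_y\hat z[\Delta y]$ lies in $Z$. By (5.6), $\mathcal G(y)\mathbf p=0$.

Next, let $\mathbf p_i$ be the variation $\Delta s_i=e_2$. By (5.4), the remaining part of $\mathbf p$ is $-x_*\sum_i(\Gamma\Phi(y))_i\,\mathbf p_i$. Thus the formula in (b) holds with

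$$G(y)=-x_*\big(\mathcal G(y)\mathbf p_1,\dots,\mathcal G(y)\mathbf p_m\big).$$

It remains to show that $G(0)$ is invertible. Suppose that $G(0)\tau=0$. By (5.6), $\mathcal D'[\sum_i\tau_i\mathbf p_i+\mathbf q]=0$ for some $\mathbf q\in Z$. In the block of $X_i$, this variation has $\Delta S_{23}=\tau_i$. The congruences $(I+tK)^{1/2}\oplus1$ give an element of the kernel of $\mathcal D'$ with $\Delta X_{12}=1$ and $\Delta S_{23}=0$. After subtracting a multiple of it, Lemma 5.1 iii) applies and gives $\tau_i=0$. □

*Proof of Theorem 3.2.* We have verified (a) and (b), and also (c) when $\sigma\ge0.09$. At the base point we have $\mu=1$, and the eigenvalues of $XS$ are $1$ and $1\pm\varrho_\sigma$. Apply Lemma 3.5. □

**Remark 5.4.** Every block of the base point is congruent to one of three pairs that depend only on $\sigma$. Along the segment from $z(0)$ to $\Lambda_\sigma z(0)$ we therefore have $\lambda_{\min}(XS)\ge c(\sigma)\mu(z)$, with $c(\sigma)>0$ independent of $F$. Fix $c<c(\sigma)$. By Lemma 3.5, we can arrange that every step in Theorem 3.2 lies entirely in the neighborhood $\lambda_{\min}(XS)\ge c\mu(z)$ used by long-step methods (see [16]). The theorem then applies to any method with centering parameter $\sigma$ that accepts such unit steps.

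## 6 Target maps cannot be definable

Call a $\mathcal C^1$ map $\gamma:\mathcal F^\circ\to\mathbb S$ a *target map* for $d^{(\mu)}$ if its Jacobian is everywhere nonsingular and, for some constant $\gamma_*$,

$$\gamma'(z)\,d^{(\mu)}(z)=\gamma_*-\gamma(z).\tag{6.1}$$

The maps constructed in Theorem 3.2 of [8] have this property. To see that their Jacobians are nonsingular, let $\Psi_t$ be the flow of $d^{(\mu)}$. Equation (6.1) implies $\gamma'(\Psi_tz)\Psi_t'(z)=e^{-t}\gamma'(z)$. For $\mu>0$ every trajectory tends to the central point ([8], Lemma 4.2), where the Jacobian of Hauser's map is nonsingular.

**Theorem 6.1.** *Consider the problem*

$$\min\ a_1+a_2\quad\text{subject to}\quad\begin{pmatrix}1&x\\x&a_1\end{pmatrix}\succeq0,\quad\begin{pmatrix}1&x\\x&a_2\end{pmatrix}\succeq0.$$

*For no $\mu\ge0$ does $d^{(\mu)}$ have a target map that is definable in an o-minimal structure over the real field.*

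The real exponential field is o-minimal (Wilkie [23]). The theorem therefore excludes every formula built from arithmetic operations, Cholesky factors, and exponentials, logarithms and real powers of symmetric matrices.

*Proof.* The problem is graded, with dual blocks

$$\begin{pmatrix}b_1&s\\s&1\end{pmatrix},\qquad\begin{pmatrix}b_2&-s\\-s&1\end{pmatrix}.$$

By (2.1), every strictly feasible point with $x=s=0$ is an equilibrium of $g$. The symmetry $(x,s)\mapsto(-x,-s)$ shows that the linearization there leaves the $(x,s)$-plane invariant.

Consider a block with entries $x,a,s,b$. To first order, $WSW=X$ gives

$$W_{12}=\frac{x-\sqrt{a/b}\,s}{\sqrt a+\sqrt b}.$$

The off-diagonal entry of (2.1) becomes

$$\dot x+\sqrt{a/b}\,\dot s=\tfrac12\big(\sqrt b-\sqrt a\big)W_{12}.$$

At the equilibrium $a_1=b_2=1$, $b_1=a_2=4$, the two blocks give

$$\dot x+\tfrac12\dot s=\tfrac16\big(x-\tfrac12s\big),\qquad\dot x-2\dot s=-\tfrac16(x+2s).$$

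This system has the eigenvalues $(3\pm4i)/30$. By differentiable dependence on initial values, there are orbit segments of $g$ along which $x$ changes sign any prescribed number of times.

The maps $\Lambda_\alpha$ preserve the sign of $x$. So $d^{(0)}$ has such segments, and by continuous dependence so does $d^{(\alpha)}$ for small $\alpha>0$. For $\mu>0$, applying $\Lambda_{\mu/\alpha}$ gives such segments for $d^{(\mu)}$.

Now let $\gamma$ be a target map. Along one of these segments, $\gamma(z(t))=\gamma_*+e^{-t}w$ for some $w\ne0$. The segment is therefore an injective arc in the one-dimensional manifold

$$C_w=\gamma^{-1}(\gamma_*+\mathbb R_{>0}\,w).$$

Every subarc on which $x>0$ and at whose ends $x=0$ is a connected component of $C_w\cap\{x>0\}$. Hence the number of components of these sets is unbounded as $w$ varies. By Theorem 2.5, $\gamma$ is not definable. □

## A Proof of Lemma 5.1

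Put $r=\sqrt\sigma$ and

$$\vartheta=1-2r-r^2>0,\qquad\tau=\frac{\vartheta}{2r^2},\qquad\kappa=1+r+\sqrt2,$$

so that $\vartheta=(\sqrt2-1-r)\kappa$. A full step $(X_+,S_+)=z+d^{(\sigma)}(z)$ is characterized by the affine constraints and

$$X_++WS_+W=X+\sigma S^{-1}.\tag{A.1}$$

Hats denote values after the renormalized step.

**The map for $\nu=1$.** We use as coordinates the entries of

$$V=(S^{1/2}XS^{1/2})^{1/2}=\begin{pmatrix}p&w\\w&q\end{pmatrix}.$$

The congruence $Q=S^{1/2}$ turns $(X,S,W)$ into $(V^2,I,V)$, and turns $S_+$ into $\operatorname{diag}(\beta,1)$ for some $\beta$. By (A.1),

$$X_+=\sigma I+(1-\beta)\begin{pmatrix}p\\w\end{pmatrix}\begin{pmatrix}p&w\end{pmatrix}.$$

The upper left entry of $X$ is fixed, which forces $\beta=(\sigma-w^2)/p^2$. With $\chi=w/r$ we get

$$\hat V^2=\sigma^{-1}S_+^{1/2}X_+S_+^{1/2}=I+(1-\beta)\chi\,U,\qquad U=\begin{pmatrix}-\chi&\sqrt{1-\chi^2}\\\sqrt{1-\chi^2}&\chi\end{pmatrix}.$$

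Since $U^2=I$, it follows that

$$\hat V=\cos\psi\,I+\sin\psi\,U,\qquad\sin2\psi=(1-\beta)\chi,\qquad|\psi|<\pi/4.\tag{A.2}$$

Substitution shows that

$$p=\frac{\sqrt2\,r}{1-r},\qquad w=\frac{r\sqrt\vartheta}{1-r},\qquad q=\frac{\sqrt2\,(1-r-r^2)}{1-r}\tag{A.3}$$

is a fixed point. At this point

$$p^2+\chi^2=1,\qquad\beta=\sigma,\qquad\cos\psi=\frac{1+r}{\sqrt2},\qquad\sin\psi=\sqrt{\vartheta/2}.$$

The eigenvalues of $V^2$ are $1\pm\sin2\psi=1\pm\varrho_\sigma$. Its diagonal entries are $b_*=1-(1-\sigma)\chi^2$ and $a_*=1+(1-\sigma)\chi^2$, and its off-diagonal entry is $\sqrt{b_*}\,x_*>0$.

For $\nu=2$, the pair $z_*(e_1)$ is the direct sum of this pair and the stationary scalar pair $(1,1)$. Orthogonal congruences give all other $z_*(e)$. This proves i).

**The spectrum for $\nu=1$.** The map (A.2) does not involve $q$, which gives an eigenvalue $0$. Let $A$, $P$ and $Y$ be the differentials of $\log w$, $\log p$ and $\log\sin\psi$ at (A.3). There we have

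$$\frac{\chi^2}{p^2}=\tau,\qquad d\beta=-2\sigma(\tau A+P),\qquad d\log\sin2\psi=\frac{2r(2+r)}{(1+r)^2}\,Y.$$

Differentiating (A.2) therefore gives

$$Y=\frac{(1+r)\big((1-r-r^2)A+r^2P\big)}{r(1-r)(2+r)},\qquad\hat A=Y-\tau A,\qquad\hat P=-r\tau\Big(A+\frac{2Y}{1+r}\Big).$$

The map $(A,P)\mapsto(\hat A,\hat P)$ has

$$\operatorname{tr}=1-\tau\,\frac{2-r}{2+r},\qquad\det=\tau\,\frac{1-r-r^2}{2+r}>0.$$

Consequently

$$1-\operatorname{tr}+\det>0,\qquad1+\operatorname{tr}+\det=2-\tau\,\frac{1+r^2}{2+r}.$$

An eigenvalue of modulus one thus requires $\det=1$ or $\tau(1+r^2)/(2+r)=2$. Both left-hand sides are strictly decreasing in $r$, so at most two values of $\sigma$ satisfy one of these equations. Let $\Sigma$ be the set of these values.

If $r\ge0.3$, then $\tau\le31/18<2$. Hence $\det<1$ and $|\operatorname{tr}|<1+\det$, so both eigenvalues lie in the open unit disc. In particular, $\Sigma\subset(0,0.09)$.

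**The spectrum for $\nu=2$.** Linearize at $z_*(e_1)$. Changing the sign of the second index is a symmetry, so variations that are even and odd under it decouple. The even variations consist of those for $\nu=1$ and of $B_{22}$. The step resets $B_{22}$ to $1$, which contributes an eigenvalue $0$.

For the odd variations, order the indices as $1,3,2$ and apply the fixed congruence $S^{1/2}$. Then

$$X=V^2\oplus1,\qquad S=I,\qquad W=V\oplus1,\qquad S_+=D\oplus\sigma,$$

where $V$ is given by (A.3) and $D=\operatorname{diag}(\sigma,1)$.

An odd variation of a matrix is an off-diagonal column in $\mathbb R^2$. Let the columns of $\Delta X$, $\Delta S$ and $\Delta W$ be $(0,\xi)^T$, $(\zeta,t)^T$ and $\omega$. Feasible variations have $t=0$, but we keep $t$, which is $\Delta S_{23}$ in the original ordering, for part iii). Linearizing $WSW=X$ and (A.1) gives

$$(I+V)\omega=\binom0\xi-V\binom\zeta t,$$

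$$\binom0{r\hat\xi}+V\binom{\sigma\hat\zeta}{r\hat t}+(VD+\sigma I)\,\omega=\binom0\xi-\sigma\binom\zeta t.$$

By (A.3),

$$\det(I+V)=(1+r)\kappa,\qquad VDV-\sigma I=(1-\sigma)\begin{pmatrix}0&\sqrt2w\\\sqrt2w&a_*\end{pmatrix}.$$

Eliminating $\omega$, we obtain

$$\begin{aligned}\sigma p\hat\zeta+rw\hat t&=\tfrac{1-r}\kappa\Big[-(1+p)w\,\xi-\sqrt2w^2\zeta+\sqrt2(1+p)w\,t\Big],\\ r\hat\xi+\sigma w\hat\zeta+rq\hat t&=\tfrac{1-r}\kappa\Big[(1+p-w^2)\xi+\big(\sqrt2(1+q)-a_*\big)w\,\zeta+\big(a_*(1+p)-\sqrt2w^2\big)t\Big].\end{aligned}\tag{A.4}$$

Set $t=\hat t=0$. Using $(1-r)(1+p)=r\kappa+\vartheta$, we find

$$\frac{\partial\hat\zeta}{\partial\zeta}=-\frac\vartheta{r\kappa},\qquad\frac{\partial\hat\xi}{\partial\xi}=\frac{1-r}{r\kappa}\Big(1+p+\frac{w^2}p\Big)=1+\frac\vartheta{r\kappa}+\frac\vartheta{\sqrt2\,\kappa}.$$

The trace is therefore $1+\vartheta/(\sqrt2\kappa)$. The tangent to the circle of fixed points $z_*(e)$ is an eigenvector for the eigenvalue $1$. The other eigenvalue is thus $\vartheta/(\sqrt2\kappa)=1-(1+r)/\sqrt2$. This proves ii).

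**Part iii).** The odd part of the equation $\mathcal D'[\Delta X,\Delta S]=0$ is (A.4) with the hats removed. The tangent to the circle of fixed points solves it with $t=0$ and $\zeta\ne0$, because $b_*\ne1$. After subtracting a multiple of this tangent, we may assume that $\zeta=0$. On substituting (A.3), the two equations become

$$(r\kappa+\vartheta)\,\xi=\big((\sqrt2-1)r\kappa+\sqrt2\,\vartheta\big)\,t,$$

$$(1-r-r^2)\,\xi+\big(2-(2-\sqrt2)r-(1+\sqrt2)r^2\big)\,t=0.$$

All four coefficients are positive for $0<r<\sqrt2-1$. Hence $t=0$. □
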